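# Limits to Bounded-Gain Stabilization of Irreducible Itô Stochastic T-S Models via Noise-Induced Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Line integral stability conditions for Itô stochastic T-S models contain a Hessian term that grows with the steepness of the membership functions. This paper determines when another Lyapunov function or another controller could avoid that term. The drift and input matrices are fixed and irreducible. The membership functions and noise matrices are arbitrary, and the noise may use a finer fuzzy partition than the drift. Let $\Lambda$ be the best growth rate that feedback can guarantee when the membership grades vary arbitrarily in time.

If $\Lambda<0$, one controller tolerates a fixed noise level at every steepness. If $\Lambda>0$, then for every gain bound and every small $\sigma$ we construct a model with noise level $\sigma$ and steepness $O(\sigma^{-2})$ that no controller of that gain stabilizes. With high probability its solutions grow at least at any prescribed rate below $\Lambda$. If, in addition, a line integral function certifies the noise-free closed loop with that gain, the noise margin at steepness $\nu$ has exact order $\nu^{-1/2}$. Two explicit examples satisfy all these hypotheses.

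## I. Introduction

The line integral Lyapunov function of Rhee and Won [2] proves stability of a Takagi-Sugeno (T-S) model without any information on the derivatives of its membership functions. It exploits the fact that the membership grades are functions of the state. For this reason it can succeed even when the local models are unstable under arbitrary switching.

Zhou, Han and Zhang [1] extended this function to Itô models. To control its Hessian, they assume $|x_j\,d\mu_j^{\alpha_{ij}}/dx_j|\le\beta_{ij}$ and add a term $\beta C_i^\top DC_i$, with $\beta=\sum_{i,j}\beta_{ij}$, to their matrix inequalities. The certified noise level therefore decreases as the membership functions become steeper. It is natural to ask whether this loss is caused by the method or by the system.

General robustness theorems do not answer the question. A fixed smooth exponentially stable system tolerates small multiplicative noise [3], [4], but the tolerance depends on derivatives of its coefficients. Particular systems that noise destabilizes are also known [5]. In statistical physics, Büttiker [6] and Landauer [7] showed that state-dependent diffusion changes where a process spends its time and can drive transport. Stability and stabilizability under arbitrary switching have been characterized by norms [8]–[12], but there the switching signal is external.

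This paper links the last two subjects. We use the Büttiker–Landauer effect to make an autonomous T-S model generate a nearly worst switching signal by itself. Weak noise moves the premise variables across a fine partition, and it is weakest where the most harmful rule fires. The construction applies to every irreducible rule base with $\Lambda>0$, in every dimension, and needs only one Wiener process. It defeats every causal controller within a given gain bound, including controllers that know the model.

As a consequence, the coefficient $\beta$ in [1, Theorem 1] can be lowered to a steepness $\nu\le\beta/2$, but not to an arbitrarily small multiple of $\nu$. The number of noise matrices in the construction grows as the noise level decreases, while the drift and input matrices stay fixed.

Section II states the problem and proves two lemmas. Section III gives the stability bound and the main construction. Section IV draws the consequences for controller design. Section V contains the examples, and Section VI concludes.

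Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced matrix norm, $e_j$ is the $j$th coordinate vector, and $A^S=A+A^\top$. *Stable* means stochastically asymptotically stable in the large: the origin is stable in probability, and every solution tends to it almost surely.

## II. Problem Formulation and Preliminaries

A *rule base* consists of the following rules, $i=1,\dots,s$.

**Plant Rule $i$:** If $x_1$ is $F_1^{\alpha_{i1}}$, …, and $x_n$ is $F_n^{\alpha_{in}}$, then the drift is $A_ix+B_iu$.

The index $(\alpha_{i1},\dots,\alpha_{in})$ runs once through $\prod_j\{1,\dots,s_j\}$, and $s_j=1$ is allowed. Let $\Theta$ be the set of tuples $\theta=(\theta_1,\dots,\theta_n)$ of probability vectors $\theta_j=(\theta_j^\rho)_{\rho\le s_j}$. Put
$$h_i(\theta)=\prod_j\theta_j^{\alpha_{ij}},\qquad A(\theta)=\sum_ih_i(\theta)A_i,\qquad B(\theta)=\sum_ih_i(\theta)B_i .$$

**Definition 1.** A *model* over the rule base is obtained by splitting each fuzzy set into finitely many pieces and giving each resulting rule a noise matrix. Precisely, for each $j$ take finitely many $C^1$ functions $\mu_j^{\rho,r}:\mathbb R\to[0,1]$ with sum one. Put $\mu_j^\rho=\sum_r\mu_j^{\rho,r}$ and $\mu(x)=(\mu_j^\rho(x_j))\in\Theta$. The model is
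$$dx=\big(A(\mu(x))x+B(\mu(x))u\big)dt+g(x)\,dW, \tag{1}$$
$$g(x)=\sum_{i,r_1,\dots,r_n}\ \prod_j\mu_j^{\alpha_{ij},r_j}(x_j)\ C_{i,r_1,\dots,r_n}x,$$
where $W$ is a scalar Wiener process. It belongs to $\mathcal M(\sigma,\nu)$ if all its noise matrices have norm at most $\sigma$ and
$$\frac12\sum_{\rho,r}\Big|t\,\frac{d}{dt}\mu_j^{\rho,r}(t)\Big|\le\nu\qquad\text{for all }j,\ t. \tag{2}$$
We call $\sigma$ the *noise level* and $\nu\in[0,\infty]$ the *steepness*.

**Remark 1.** Every such model has the form studied in [1]. Condition (2) gives Assumption 1 of [1] with $\beta_{ij}=\nu$, because the derivatives sum to zero. Conversely, that assumption gives (2) with $\nu=\beta/2$.

A *feedback of gain $\gamma$* is a locally Lipschitz map $k(x,\theta)$ with $|k(x,\theta)|\le\gamma|x|$. It is applied to (1) as $u=k(x,\mu(x))$. This includes the fuzzy controllers $u=\sum_ih_iK_ix$. More generally, a *trajectory of gain $\gamma$* is a solution of (1) from a deterministic initial state, with a progressively measurable input satisfying $|u(t)|\le\gamma|x(t)|$.

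**Definition 2.** The *switching exponent* $\Lambda$ is the infimum of the numbers $\lambda$ with the following property. For some feedback $k$ of finite gain and some $c$, all solutions of
$$\dot x=A(\theta(t))x+B(\theta(t))k(x,\theta(t)) \tag{3}$$
with piecewise constant $\theta(t)\in\Theta$ satisfy $|x(t)|\le ce^{\lambda t}|x(0)|$.

**Assumption 1 (irreducibility).** If a subspace $X\ne0$ satisfies $A(\theta)X\subset X+\operatorname{im}B(\theta)$ for all $\theta$, then $X+\operatorname{im}B(\theta)=\mathbb R^n$ for all $\theta$.

When all $B_i=0$, the number $\Lambda$ is the maximal Lyapunov exponent under arbitrary switching. Assumption 1 then says that the $A_i$ have no common nontrivial invariant subspace.

Write $f$ for the drift of (1), and let $\mathcal LV=\nabla V^\top f+\frac12g^\top\nabla^2V\,g$.

**Fact 1.** Apply a feedback of finite gain to (1). Suppose that $V\in C^2$ lies between two positive multiples of $|x|^q$, where $q>0$, and that $\mathcal LV\le q\lambda V$. Then $\limsup t^{-1}\log|x(t)|\le\lambda$ almost surely. If $\lambda<0$, the system is stable.

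This is standard [3], since $e^{-q\lambda t}V(x(t))$ is a nonnegative supermartingale.

As in [1], [2], let $P_i=\bar P+D_i>0$, where $\bar P$ is symmetric with zero diagonal and $D_i=\operatorname{diag}(d_j^{\alpha_{ij}})$. Put
$$P(\theta)=\sum_ih_i(\theta)P_i,\qquad \bar p=\max_i\|P_i\|,\qquad \Delta=\operatorname{diag}\big(\max_\rho d_j^\rho-\min_\rho d_j^\rho\big).$$
The line integral function $V$ is defined by $V(0)=0$ and $\nabla V=2P(\mu(x))x$. Integration along rays shows that it lies between two positive multiples of $|x|^2$.

**Lemma 1.** Under (2) with $\nu<\infty$, we have $\frac12\nabla^2V\le P(\mu(x))+\nu\Delta$.

*Proof.* Let $d_j(t)=\sum_\rho d_j^\rho\mu_j^\rho(t)$. Then $P(\mu(x))=\bar P+\operatorname{diag}(d_j(x_j))$, so
$$\tfrac12\nabla^2V=P(\mu(x))+\operatorname{diag}\big(x_jd_j'(x_j)\big).$$
Subtracting the midpoint of their range from the numbers $d_j^\rho$ does not change $d_j'$. Hence (2) gives $|td_j'(t)|\le\nu\Delta_{jj}$. ∎

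The next lemma supplies a certificate on each side of $\Lambda$. Part (i) is a converse Lyapunov theorem of a known type [9]–[12]. Part (ii) is a polyhedral, controlled counterpart of Barabanov's norm [8]. We prove both in the form needed here.

In a finite list of pairs $(\ell,\theta)\in\mathbb R^n\times\Theta$, call a pair *active at $x$* if it maximizes $\ell^\top x$ over the list.

**Lemma 2.** Let Assumption 1 hold.

(i) If $\lambda>\Lambda$, there are a norm $N$, some even power of which is a polynomial, and a feedback $k$ of finite gain such that
$$\nabla N(x)^\top\big(A(\theta)x+B(\theta)k(x,\theta)\big)\le\lambda N(x)\qquad(x\neq0,\ \theta\in\Theta). \tag{4}$$

(ii) If $\lambda<\Lambda$ and $\gamma\ge0$, there is a finite list $(\ell_m,\theta^{(m)})$ in which the $\ell_m$ have distinct first coordinates, $N(x):=\max_m\ell_m^\top x\ge|x|$, and
$$\ell_m^\top\big(A(\theta^{(m)})x+B(\theta^{(m)})u\big)>\lambda N(x) \tag{5}$$
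whenever pair $m$ is active at $x\ne0$ and $|u|\le\gamma|x|$.

*Proof.* Fix $\lambda_0\in\mathbb R$ and define
$$F_\theta(\ell)=(A(\theta)-\lambda_0I)^\top\ell-|B(\theta)^\top\ell|^2\ell .$$
Call a finite list *admissible* if $F_\theta(\ell)^\top x>-|x|$ whenever $(\ell,\theta)$ is active at $x\neq0$. Let $\mathcal K$ be the union, over all admissible lists, of the convex hulls of their vectors.

Merging two lists preserves admissibility, and so does changing the sign of all vectors. A single pair with small $\ell$ is admissible. Thus $\mathcal K$ is a convex symmetric neighborhood of $0$. We claim that
$$F_\theta(\ell_0)^\top x\le0\ \text{ for all }\theta,\quad\text{if }\ell_0\text{ maximizes }\ell^\top x\text{ on }\overline{\mathcal K}. \tag{6}$$

Fix $\theta$ and a small $t>0$. For $\ell'\in\mathcal K$ near $\ell_0$, the vector $\ell=\ell'+tF_\theta(\ell_0)$ satisfies $|F_\theta(\ell)-F_\theta(\ell_0)|<1$. Append $(\ell,\theta)$ to an admissible list whose hull contains $\ell'$. If the new pair is active at $y\ne0$, then $\ell^\top y\ge\ell'^\top y$. Hence $F_\theta(\ell_0)^\top y\ge0$ and $F_\theta(\ell)^\top y>-|y|$. The longer list is therefore admissible, and $\ell\in\mathcal K$. Letting $\ell'\to\ell_0$ gives $\ell_0+tF_\theta(\ell_0)\in\overline{\mathcal K}$, which proves (6).

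As a closed convex symmetric set, $\overline{\mathcal K}$ is the sum of a subspace $Y$ and a compact subset of $Y^\perp$. Suppose that $0\ne Y\ne\mathbb R^n$. Take $x\in Y^\perp$, a maximizer $\ell_0$ for $x$, and $y\in Y\cap\ker B(\theta)^\top$. Every $\ell_0+ty$, $t\in\mathbb R$, is also a maximizer, so (6) forces $y^\top A(\theta)x=0$. This shows that $A(\theta)Y^\perp\subset Y^\perp+\operatorname{im}B(\theta)$.

By Assumption 1, each $B(\theta)^\top$ is then injective on $Y$. By compactness, $|B(\theta)^\top\ell|\to\infty$ uniformly in $\theta$ as $|\ell|\to\infty$ in $\mathcal K$. However, a pair with the longest vector $\ell$ of an admissible list is active at $x=\ell$, which gives
$$|B(\theta)^\top\ell|^2\le\|A(\theta)-\lambda_0I\|+1/|\ell| .$$
Thus $\mathcal K$ is bounded, a contradiction. Two cases remain.

*Case $Y=0$.* The norms $N_q(x)=\big(\int_{\mathcal K}(\ell^\top x)^{2q}d\ell\big)^{1/2q}$ converge locally uniformly to the support function of $\mathcal K$. Their gradients are bounded. If $x_q\to x$ on the unit sphere, every limit point of $\nabla N_q(x_q)$ is a subgradient of the support function, that is, a maximizer in (6). Hence, for any $\lambda>\lambda_0$ and large $q$,
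$$F_\theta(\nabla N_q(x))^\top x\le(\lambda-\lambda_0)N_q(x)\qquad(x\ne0,\ \theta\in\Theta).$$
This is (4) with $N=N_q$ and $k=-N_qB(\theta)^\top\nabla N_q$. The map $k$ is homogeneous of degree one and smooth for $x\ne0$, so it is a feedback of finite gain. In particular $\Lambda\le\lambda_0$.

*Case $Y=\mathbb R^n$.* Now $\mathcal K=\mathbb R^n$. For each $b\ge2$, some admissible list therefore has $N(x)\ge b|x|$. For an active pair and $|u|\le\gamma|x|$,
$$\ell^\top(Ax+Bu)>\lambda_0N+|B^\top\ell|^2N-\gamma|x||B^\top\ell|-|x|\ge\Big(\lambda_0-\frac{\gamma^2}{4b^2}-\frac1b\Big)N .$$
Taking $b$ large gives (5) for any $\lambda<\lambda_0$. By compactness, this strict inequality survives small changes of the vectors, so their first coordinates can be made distinct.

In (3), choose an active pair at each multiple of a small time $\tau$, and hold its parameter until the next multiple. For every feedback of gain $\gamma$, each step multiplies $N(x)$ by at least $1+\lambda\tau-O(\tau^2)$. Since $\gamma$, $\tau$ and $\lambda<\lambda_0$ are arbitrary, $\Lambda\ge\lambda_0$.

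Thus the first case holds when $\lambda_0>\Lambda$, and the second when $\lambda_0<\Lambda$. Choosing $\lambda_0$ between $\lambda$ and $\Lambda$ completes the proof. ∎

## III. Stochastic Stability Analysis

We first record what the line integral guarantees. Unforced systems are covered throughout by taking $B_i=0$.

**Theorem 1.** Suppose that matrices $P_i$ as above, a feedback $k$ of finite gain and a number $a>0$ satisfy
$$2x^\top P(\theta)\big(A(\theta)x+B(\theta)k(x,\theta)\big)\le-a|x|^2\qquad\text{for all }x,\ \theta. \tag{7}$$
If $\nu<\infty$ and $\sigma^2(\bar p+\nu\|\Delta\|)<a$, then $k$ stabilizes every model in $\mathcal M(\sigma,\nu)$.

*Proof.* Since $|g(x)|\le\sigma|x|$, Lemma 1 gives $\mathcal LV\le-\big(a-\sigma^2(\bar p+\nu\|\Delta\|)\big)|x|^2$. Apply Fact 1. ∎

The main result shows that a bound on $\nu\sigma^2$ cannot be avoided when $\Lambda>0$.

**Theorem 2.** Let Assumption 1 hold, let $0<\lambda<\Lambda$, and let $\gamma\ge0$. There are $\kappa,\sigma_0>0$ with the following property. For every $\sigma\in(0,\sigma_0]$ and $\varrho>0$, there is a model in $\mathcal M(\sigma,\kappa\sigma^{-2})$ with $C^\infty$ membership functions such that every trajectory of gain $\gamma$ with $x(0)\ne0$ satisfies
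$$\mathbb P\Big\{\liminf_{t\to\infty}\frac1t\log|x(t)|\ge\lambda\Big\}\ge1-\frac{\varrho}{|x(0)|}. \tag{8}$$
Each fuzzy set is split into $O(\sigma^{-2}\log\sigma^{-1})$ pieces.

*Proof.* Fix $\lambda_1\in(\lambda,\Lambda)$ and put $\epsilon=(\lambda_1-\lambda)/4$. Take the list of Lemma 2(ii) for $\lambda_1$ and $\gamma$. Let $M$ be its length, and read its indices modulo $M$. Let $m(x)\in\{1,\dots,M\}$ be the least index active at $x$.

We choose small $\eta,\delta\in(0,\frac12)$, a large $\Omega\ge4$, a small $\sigma\le\frac12$, and a large $R$, in this order. Put
$$w=\delta\sigma^2,\qquad\omega=\Omega/w .$$
All estimates are made for $|x|\ge R\ge\max(6n,3/w)$ and are uniform in $|u|\le\gamma|x|$. The constants $K_1,K_2$ depend only on the rule base, the list and $\gamma$. The generic constant $K$ may also depend on $\eta$, but not on $\delta,\Omega,\sigma$ or $R$.

*Step 1: The model.* Let $\mathcal V$ consist of the vectors $e_j$ and the unit vectors $(\ell_m-\ell_{m'})/|\ell_m-\ell_{m'}|$, $m\ne m'$. The latter have nonzero first coordinates. Put $c_1=1/n$. Choose $c_2,\dots,c_n\in(0,1/n]$ so small, depending on $\eta$, that for some $c_*>0$
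$$|v^\top\Gamma|\ge c_*\quad\text{whenever }v\in\mathcal V\text{ and }\ \tfrac12\eta c_j\le\Gamma_j\le\sqrt n\,c_j\ \text{ for all }j. \tag{9}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$, equals one on $[-\frac14,\frac14]$, and satisfies $\sum_{q\in\mathbb Z}\chi(z-q)=1$. Fix also an odd increasing smooth diffeomorphism $\xi$ of $\mathbb R$ with $\xi(t)=\log t$ for $t\ge2$. Put $\chi_q(t)=\chi(\omega\xi(t)-q)$.

To each $\mathbf q\in\mathbb Z^n$ attach the node $x^{\mathbf q}=(\xi^{-1}(q_j/\omega))_j$. Its weight at $x$ is $\prod_j\chi_{q_j}(x_j)$, and it *fires* at $x$ if this weight is positive. It is *regular* if $|x_j^{\mathbf q}|\ge\max(2,w|x^{\mathbf q}|)$ for all $j$.

Let $J$ be the least multiple of $M$ exceeding $2\omega\log(1/w)$. Call two integers equivalent if they have the same sign (negative, zero or positive) and are congruent modulo $J$. There are $2J+1$ classes. Extend the equivalence to nodes coordinatewise.

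Equivalent regular nodes are positive multiples of each other. Indeed, their coordinates have ratios $e^{n_jJ/\omega}$ with $n_j\in\mathbb Z$. Regularity gives $|n_j-n_l|J/\omega\le2\log(1/w)$, so all the $n_j$ coincide. We may therefore define
$$G_j^{\mathbf q}=\begin{cases}\eta,&\text{if }\mathbf q\text{ is equivalent to a regular }\mathbf q'\text{ and }q_j\equiv m(x^{\mathbf q'})\pmod M,\\ 1,&\text{otherwise.}\end{cases}$$

The matrix $C^{\mathbf q}$ with $(j,l)$ entry $\sigma c_jG_j^{\mathbf q}\operatorname{sgn}q_l$ has norm at most $\sigma$. It depends only on the classes $r_1,\dots,r_n$ of $q_1,\dots,q_n$. Use it as $C_{i,r_1,\dots,r_n}$ for every $i$, and for each class $r$ put
$$\mu_j^{\rho,r}(t)=\sum_{q\in r}(\theta^{(q)})_j^\rho\,\chi_q(t).$$
These functions are smooth and sum to one. They satisfy (2) with $\nu=\omega\sup|\chi'|\sup|t\xi'(t)|$. This number has the form $\kappa\sigma^{-2}$, with $\kappa$ independent of $\sigma$.

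The noise $g(x)$ is the weighted mean of $C^{\mathbf q}x$ over the firing nodes. For such a node, $x_l\operatorname{sgn}q_l=|x_l|$ if $q_l\ne0$, and $|x_l|<3$ if $q_l=0$. Hence $\frac12|x|\le\sum_lx_l\operatorname{sgn}q_l\le\sqrt n|x|$. It follows that
$$g(x)=\sigma|x|\Gamma(x),\qquad|\Gamma|\le1,\qquad\tfrac12c_jG_j\le\Gamma_j\le\sqrt n\,c_jG_j, \tag{10}$$
where $G_j(x)\in[\eta,1]$ is the weighted mean of the $G_j^{\mathbf q}$. In particular, (9) applies to $\Gamma(x)$.

*Step 2: The leading function.* Put $y_v=v^\top x/|x|$. Take a smooth $\phi:\mathbb R\to[0,1]$ that vanishes on $[-2,2]$ and equals one outside $[-3,3]$. Define
$$\zeta=\prod_{v\in\mathcal V}\phi(y_v/w),\qquad\zeta_m=\zeta\,\mathbf 1_{\{m(x)=m\}},\qquad b_{jm}=1-\sum_{q\equiv m\ (\mathrm{mod}\ M)}\chi_q(x_j).$$
Thus $b_{jm}$ is the weight that coordinate $j$ gives to indices other than $m$. The index $m(x)$ is locally constant where no $y_v$ vanishes. Hence $\zeta_m$ is smooth, and its derivatives of order $l=1,2$ are bounded by $K(w|x|)^{-l}$.

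Let $x\in\operatorname{supp}\zeta_m$. Then all $|y_v|\ge2w$, and so all $|x_j|\ge6$. Each coordinate of a firing node differs from that of $x$ by a factor between $e^{-1/\omega}$ and $e^{1/\omega}$. The unit vectors in the directions of the node and of $x$ therefore differ by at most $4/\omega\le w$. Thus every firing node is regular and has index $m$. Consequently
$$G_j=\eta+(1-\eta)b_{jm}\qquad\text{on }\operatorname{supp}\zeta_m. \tag{11}$$

Let $\tilde N=\log\sum_m\exp(\ell_m^\top x)$ and $U_0=\log\tilde N$. The function $\tilde N$ is convex, its gradient is a convex combination of the $\ell_m$, and $N\le\tilde N\le N+\log M$. Hence
$$\mathcal LU_0\ge\nabla\tilde N^\top f/\tilde N-\tfrac12\sigma^2\max_m|\ell_m|^2 .$$
On $\operatorname{supp}\zeta_m$, the gradient $\nabla\tilde N$ tends uniformly to $\ell_m$ as $|x|\to\infty$. Also $\sum_\rho|\mu_j^\rho-(\theta^{(m)})_j^\rho|\le2b_{jm}$.

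Now use (5) and the Lipschitz continuity of $A$ and $B$. For a suitable $K_1$, small $\sigma$ and large $R$, we obtain $\mathcal LU_0\ge\lambda_1-K_1$ everywhere, and $\mathcal LU_0\ge\lambda_1-\epsilon-K_1\sum_jb_{jm}$ on $\operatorname{supp}\zeta_m$. Averaging these bounds with weights $1-\zeta$ and $\zeta_m$ gives
$$\mathcal LU_0\ge\lambda_1-\epsilon-K_1(1-\zeta)-K_1\sum_{j,m}\zeta_mb_{jm}. \tag{12}$$
We cancel the last two terms by bounded corrections to $U_0$, following the perturbed Lyapunov function method [13].

*Step 3: Correction near the switching and coordinate hyperplanes.* Put
$$U_v=256K_1c_*^{-2}\,\delta\sqrt{w^2+y_v^2}.$$
The function $y\mapsto\sqrt{w^2+y^2}$ is convex and has slope at most one in absolute value. Its second derivative is at least $1/(32w)$ for $|y|\le3w$. Also $|\mathcal Ly_v|\le K$.

Take $\sigma$ so small that $3w\le c_*/2$. When $|y_v|\le3w$, (9) and (10) give
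$$|\nabla y_v^\top g|=\sigma\big|v^\top\Gamma-y_v\,x^\top\Gamma/|x|\big|\ge\sigma c_*/2 .$$
Since $w=\delta\sigma^2$, it follows that $\mathcal LU_v\ge K_1\mathbf 1_{\{|y_v|\le3w\}}-K\delta$. Therefore
$$\sum_{v\in\mathcal V}\mathcal LU_v\ge K_1(1-\zeta)-K\delta. \tag{13}$$

*Step 4: Correction for the wrong rules.* Let $I_0=[-\frac14,\frac14]+M\mathbb Z$. Choose a smooth $M$-periodic function of mean zero that equals one outside $I_0$. It is the second derivative of a smooth $M$-periodic function $\psi$. Let $K_2=\max|\psi''|$, and put
$$U_{jm}=\frac{2}{c_j^2\eta\sigma^2}\,\frac{\zeta_m(x)}{|x|^2}\,H_m(x_j),\qquad H_m(t)=\frac{t^2}{\omega^2}\,\psi(\omega\xi(t)-m).$$
For $|t|\ge2$ we have $\xi'(t)=1/|t|$, and hence
$$|H_m|\le\frac{Kt^2}{\omega^2},\qquad|H_m'|\le\frac{K|t|}{\omega},\qquad|H_m''-\psi''(\omega\xi(t)-m)|\le\frac K\omega .$$
These bounds and those on $\zeta_m$ give
$$|x|\,|\nabla U_{jm}|\le\frac K{\sigma^2}\Big(\frac1\omega+\frac1{w\omega^2}\Big)\le\frac K\Omega .$$
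So the first-order part of $\mathcal LU_{jm}$ is bounded by $K/\Omega$. In the second-order part, all terms except the one containing $\psi''$ are bounded by $K\big(\omega^{-1}+(w\omega)^{-1}+(w\omega)^{-2}\big)\le K/\Omega$. Thus
$$\mathcal LU_{jm}\ge\zeta_m\frac{\Gamma_j^2}{c_j^2\eta}\,\psi''(\omega\xi(x_j)-m)-\frac K\Omega . \tag{14}$$

We estimate the first term by (10) and (11).

- If $\omega\xi(x_j)-m\in I_0$, then $b_{jm}=0$, and $\Gamma_j^2\le nc_j^2\eta^2$ on $\operatorname{supp}\zeta_m$. The term is at least $-nK_2\eta\,\zeta_m$.
- Otherwise $\psi''=1$, and $\Gamma_j\ge c_jb_{jm}/2$ on $\operatorname{supp}\zeta_m$. The term is at least $\zeta_mb_{jm}^2/(4\eta)\ge\zeta_m(b_{jm}-\eta)$.

In both cases,
$$\mathcal LU_{jm}\ge\zeta_m\big(b_{jm}-(1+nK_2)\eta\big)-K/\Omega. \tag{15}$$

*Step 5: Divergence.* Let $U=U_0+\sum_vU_v+K_1\sum_{j,m}U_{jm}$. By (12), (13) and (15),
$$\mathcal LU\ge\lambda_1-\epsilon-nK_1(1+nK_2)\eta-K\delta-K/\Omega .$$
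Choose $\eta$, and then $\delta$ and $\Omega$, so that each of the last three losses is at most $\epsilon$. These choices do not involve $\sigma$. For small $\sigma$ and large $R$, we then have on $|x|\ge R$
$$\mathcal LU\ge\lambda,\qquad\big|U-\log|x|\big|\le K,\qquad|\nabla U^\top g|\le K\sigma. \tag{16}$$

For small $\sigma$, (16) implies
$$\mathcal Le^{-U}=e^{-U}\big(-\mathcal LU+\tfrac12|\nabla U^\top g|^2\big)\le0 .$$
Let $|x(0)|>R$, and stop the trajectory when $|x|=R$. Then $e^{-U(x(t))}$ is a bounded supermartingale, so the probability of ever stopping is at most $e^{2K}R/|x(0)|$.

On the complementary event, Itô's formula gives
$$U(x(t))\ge U(x(0))+\lambda t+\int_0^t\nabla U^\top g\,dW .$$
The stopped integral has quadratic variation $O(t)$, so it is $o(t)$ almost surely. This proves (8) with $\varrho=e^{2K}R$. For $|x(0)|\le R$ that bound is trivial.

Finally, replace every membership function $\mu_j^{\rho,r}(t)$ by $\mu_j^{\rho,r}(Lt)$, with $L>0$. This rescales the state. It preserves the noise level, the steepness and the gain, and it divides $\varrho$ by $L$. ∎

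**Remark 2.** In a fine partition, the time spent at a point is approximately inversely proportional to the local noise variance. The desired rule is therefore favored by a factor of order $\eta^{-2}$, however small $\sigma$ is. For this effect, diffusion must dominate drift across one cell, which is the condition $\nu\sigma^2\gg1$.

We now apply these results to [1, Theorem 1]. For an unforced model, its conditions are
$$P_j=\bar P+D_j>0,\quad D\ge D_j,\quad(P_jA_i)^S+C_i^\top(P_j+\beta D)C_i+Q_{ij}<0,\quad[Q_{ij}]>0. \tag{17}$$
Here $i,j$ range over all rules of the model, $D$ is diagonal, and $Q_{ij}=Q_{ij}^\top=Q_{ji}$.

**Corollary 1.** (i) For an unforced model of steepness $\nu<\infty$, conditions (17) with $\beta$ replaced by $\nu$ imply stability.

(ii) There is $c>0$ such that, for every sufficiently large $\nu$, some model of steepness $\nu$ satisfies (17) with $\beta$ replaced by $c\nu$ and is not stable.

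*Proof.* (i) The numbers $d_j^\rho$ are positive, so $\Delta\le D$. By Lemma 1 and convexity, the Itô term of $\mathcal LV$ is at most $\sum_ih_i\,x^\top C_i^\top(P+\nu D)C_ix$. Summing (17) with weights $h_ih_j$ gives $\mathcal LV\le-a|x|^2$ for some $a>0$. Apply Fact 1.

(ii) Take any irreducible unforced rule base with $\Lambda>0$ for which (17) is feasible with $C_i=0$. Example 1 below is one. Choose $a>0$ with $(P_jA_i)^S+Q_{ij}\le-aI$. Take the model of Theorem 2 with $\sigma^2=\kappa/\nu$, which is not stable.

Let each split rule inherit its matrices $P_j$ and $Q_{ij}$, and add $\frac a3I$ to the diagonal blocks of the enlarged matrix $[Q_{ij}]$. That matrix is then positive definite. With $\beta=c\nu$, the noise term in (17) has norm at most $\sigma^2\bar p+c\kappa\|D\|$. This is less than $2a/3$ for small $c$ and large $\nu$. ∎

## IV. Fuzzy Controller Design

Define the *noise margin* $\sigma_\gamma(\nu)$ as the supremum of the $\sigma$ for which every model in $\mathcal M(\sigma,\nu)$ is stabilized by some feedback of gain $\gamma$. The feedback may depend on the model. If there is no such $\sigma$, the margin is zero.

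**Theorem 3.** Let Assumption 1 hold.

(i) For every $\lambda>\Lambda$, there are $\sigma_0>0$ and one feedback of finite gain under which every model in $\mathcal M(\sigma_0,\infty)$ satisfies $\limsup t^{-1}\log|x(t)|\le\lambda$ almost surely. If $\Lambda<0$, they can be chosen so that all these models are stable.

(ii) If $\Lambda>0$, then for every $\gamma$ there is $\kappa$ such that $\sigma_\gamma(\nu)\le\sqrt{\kappa/\nu}$ for all large $\nu$.

(iii) If $\Lambda>0$ and (7) holds with a feedback of gain $\gamma$, then for all large $\nu$
$$\sqrt{\frac{a}{\bar p+\nu\|\Delta\|}}\ \le\ \sigma_\gamma(\nu)\ \le\ \sqrt{\frac\kappa\nu}. \tag{18}$$

*Proof.* For (i), apply Lemma 2(i) with $\lambda'\in(\Lambda,\lambda)$. The homogeneous polynomial $V=N^{2q}$ satisfies $\mathcal LV\le(2q\lambda'+K\sigma^2)V$, with $K$ independent of the model. Take $\sigma_0$ small and use Fact 1. If $\Lambda<0$, choose $\lambda<0$.

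Part (ii) follows from Theorem 2 with $\lambda=\Lambda/2$ and $\sigma=\sqrt{\kappa/\nu}$. Part (iii) combines (ii) with Theorem 1. ∎

**Remark 3.** Part (i) shows that $\Lambda$ cannot be replaced by a larger number in Theorem 2. Under the hypotheses of (iii), the line integral already certifies the margin up to a factor independent of $\nu$. No other Lyapunov function improves this order. By Theorem 2, neither does any controller with memory that obeys the same gain bound.

**Remark 4.** The design conditions of [1, Theorem 2] require, for all $i,j,l$,
$$\big(P_l(A_i+B_iK_j)\big)^S+C_i^\top(P_l+\beta D)C_i+\bar Q_{ijl}<0,\qquad[\bar Q_{ijl}]_{i,j}>0 .$$
Fix $l$ and sum with weights $h_ih_j$. This shows that $x^\top P_lx$ is a common quadratic Lyapunov function for the closed loop. Those conditions therefore imply $\Lambda<0$, and their term $\beta D$ can be deleted. In contrast, (7) can hold when $\Lambda>0$, as Example 2 shows.

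## V. Numerical Examples

**Example 1.** Let $n=3$, $s_1=3$, $s_2=s_3=1$ and $B_i=0$. Put $E_i=e_ie_i^\top$, $b=2\times10^5$ and $A_i=S_i-bE_i-0.1I$, where
$$S_1=\begin{bmatrix}0&0&0\\0&0&1\\0&-1&0\end{bmatrix},\quad S_2=\begin{bmatrix}0&0&-1\\0&0&0\\4&0&0\end{bmatrix},\quad S_3=\begin{bmatrix}0&1&0\\-1&0&0\\0&0&0\end{bmatrix}.$$
Rule $i$ damps $x_i$ strongly and rotates the other two coordinates. Its only nontrivial invariant subspaces are $\mathbb Re_i$ and $e_i^\perp$, so Assumption 1 holds.

Run rules 3, 2 and 1 for times $\pi/2$, $\pi/4$ and $\pi/2$. Apart from the factor $e^{-0.1t}$, these phases transfer $x_2$ to $x_1$, then $2x_1$ to $x_3$, and then $x_3$ to $x_2$. Hence
$$\Lambda\ge\frac{4\log2}{5\pi}-0.1>0.076 . \tag{19}$$

Nevertheless, (17) is feasible with $C_i=0$. Take $P_1=P_3=I$ and $P_2=D=\operatorname{diag}(4,1,1)$. Each form $2x^\top P_jS_ix$ is either zero or $6x_jx_l$ for some $l$, and $6x_jx_l\le180x_j^2+0.05x_l^2$. Thus
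$$(P_jA_i)^S\le180E_j-2bE_i-0.15I .$$
With the Kronecker symbol $\delta_{ij}$, put
$$Q_{ij}=0.1I-180(E_i+E_j)+\delta_{ij}(2bE_i+0.01I).$$
Then $(P_jA_i)^S+Q_{ij}\le-0.04I$. For vectors $y_1,y_2,y_3$, write $Y=\sum_iy_i$ and $Z=\sum_iE_iy_i$. We have
$$\sum_{i,j}y_i^\top Q_{ij}y_j=0.1|Y|^2-360\,Y^\top Z+2b|Z|^2+0.01\sum_i|y_i|^2 ,$$
which is positive definite because $180^2<0.2b$.

By Theorem 1, every model with $\sigma^2(4+3\nu)<0.04$ is stable. By Theorem 2, for every small $\sigma$, some model of noise level $\sigma$ and steepness $\kappa\sigma^{-2}$ grows at rate at least $0.076$, with the probability given in (8).

**Example 2.** Let $x=(z,x_4)\in\mathbb R^3\times\mathbb R$. With the matrices of Example 1, let the drift of rule $i$ be
$$\dot z=A_iz+e_ix_4,\qquad\dot x_4=x_4+u .$$
The open loop is unstable, and the input matrix is constant. Use the matrices $\operatorname{diag}(P_i,1)$ and the feedback $u=-402x_4$. The left side of (7) is at most
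$$-0.04|z|^2+8|z||x_4|-802x_4^2\le-0.02|x|^2 .$$
Under rule $i$, the variable $x_4$ acts on $z$ only through the damped coordinate. The three transfers of Example 1 therefore occur for every input, and (19) still holds.

To check Assumption 1, let $X\ne0$ satisfy its hypothesis, and let $X'$ be the projection of $X$ onto the $z$-space. We must show that $X'=\mathbb R^3$. We have $A_iz+e_ix_4\in X'$ for all $(z,x_4)\in X$, which excludes $X'=0$. The projection of $X'$ onto $e_i^\perp$ is invariant under $S_i$, so its dimension is 0 or 2. Hence $X'$ is not a line, and if it is a plane $y^\perp$, all $y_i$ are nonzero.

In the latter case, for each $z\perp y$, the number
$$-x_4=y^\top S_iz/y_i-bz_i$$
must be independent of $i$. Taking $z=(y_3,0,-y_1)$ and $i=1,3$ gives $y_3=-y_1$, so we may assume $y=(1,t,-1)$. Taking $z=(0,1,t)$ and $i=1,2$ then gives $1+t^2=-1-b$, which is impossible.

Thus one linear feedback stabilizes every model with $\sigma^2(4+3\nu)<0.02$. For every fixed $\gamma\ge402$, Theorem 3 shows that the best nonlinear, model-dependent feedback of gain $\gamma$ still has a noise margin of order $\nu^{-1/2}$.

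## VI. Conclusion

For irreducible rule bases with $\Lambda\ne0$, the sign of the switching exponent decides whether bounded-gain stabilization under weak noise needs a bound on membership derivatives. If $\Lambda<0$, no bound is needed. If $\Lambda>0$, noise of level $\sigma$ and steepness $O(\sigma^{-2})$ suffices to produce growth at any rate below $\Lambda$. When a line integral also certifies the noise-free loop, it gives the correct order $\nu^{-1/2}$ of the noise margin.

The results have several restrictions. The gain bound is fixed before the model is built, and the constants in (18) do not match. The destabilizing noise depends on all coordinates, through a log-periodic partition whose size grows as $\sigma\to0$. For this reason, the sharpness in Corollary 1 concerns the steepness $\nu$ and not the sum $\beta$ over all rules. Reducible rule bases, the case $\Lambda=0$, and a version of Theorem 2 with a fixed number of rules are not settled here.
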